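# Non-Parametric Quickest Detection of a Change in the Mean of a Finitely Dependent Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quickest detection of an increase in the mean of bounded observations that are stationary and $m$-dependent before the change, with unknown dependence. Keeping only every $(m+1)$th observation restores independence and multiplies the delay by $m+1$. We ask whether one can do better. When the pre-change marginal is known, we prove that one can if and only if that marginal is not an $(m+1)$-fold convolution power. When only the mean is known and $m=1$, we find the first-order minimax delay for every pair of means. The least favorable sequence is a moving minimum or a moving maximum of coin tosses. This also gives the best possible exponent in Hoeffding's inequality for stationary $1$-dependent sequences. Window tests achieve the minimax constant, while in an explicit range of means the Mean-Change Test misses it for every reference value.

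## I. Introduction

In quickest change detection (QCD), one watches a sequence whose law changes at an unknown time. The aim is to raise an alarm soon afterwards while keeping false alarms rare. Liang and Veeravalli [1] treat independent observations in $[0,1]$ whose mean rises from $\mu_0$ to at least $\eta$. They show that an exponentially tilted CUSUM test is asymptotically minimax under Lorden's criterion [2], and they derive from it the Mean-Change Test (MCT).

Their pandemic example displays the data as three-day moving averages. Any summary computed over a sliding window of $m+1$ independent days is $m$-dependent, and the analyst may not know how it was computed. A safe response is to keep every $(m+1)$th observation. We ask whether the discarded observations are of any use when the dependence is unknown.

Later work on the mean-change problem allows non-stationary post-change laws [3] and obtains sharp constants when only a bound on the pre-change mean is known [4]. Both assume independence. The optimality theory for dependent data in [5], [6] assumes a known pre-change model. The mean-change e-detectors of [7] handle dependence through bounds on conditional means, which moving averages violate.

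A second line of work concerns tail bounds. Hoeffding [8] showed that $m$-dependence divides the exponent by at most $m+1$, and the extensions in [9], [10] lose the same factor in this setting. Without stationarity the factor cannot be improved, since each independent draw can be repeated $m+1$ times. Gandolfi, Keane and de Valk [11] maximized the lag-one correlation of stationary $1$-dependent binary sequences. Theirs is the closest earlier result: it identifies our two extremal sequences and corresponds to the limit $\eta\downarrow\mu_0$. To our knowledge, the best exponent at a fixed gap has not been determined. One difficulty is that $1$-dependent sequences need not be functions of adjacent pairs of independent variables [12].

We prove the following.

1. For a known marginal and every $m$, subsampling is asymptotically minimax exactly when the marginal is the law of a sum of $m+1$ i.i.d. variables. The reason is that only moving sums attain Hoeffding's bound (Theorems III.3 and III.4).
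2. For a known mean and $m=1$, the best tail exponent is the smaller of two explicit rate functions, and it determines the minimax delay (Theorem III.7).
3. If $\mu_0<1/2$, the least favorable sequence changes as $\eta$ grows. Around this transition the MCT is suboptimal to first order (Theorem III.8).

## II. Problem Statement

Let $X_1,X_2,\ldots\in[0,1]$ and $S_n=X_1+\dots+X_n$. The sequence is *$m$-dependent* if $(X_i)_{i\le t}$ and $(X_i)_{i>t+m}$ are independent for every $t$. Fix $m\ge1$ and $0<\mu_0<\eta<1$, and put $r=m+1$ and $\Delta=(\eta-\mu_0)/2$.

The pre-change law $P$ belongs to a class $\mathcal P_0$ of stationary $m$-dependent laws with mean $\mu_0$. A change at time $\nu$ replaces $P$ by any law $Q$ such that:

- $Q$ agrees with $P$ on $X_1,\dots,X_{\nu-1}$;
- the sequence is $d$-dependent under $Q$;
- $\mathbb E^Q[X_t]\ge\eta$ for all $t\ge\nu+d$.

The transition period allows for the time a smoothed mean takes to reach its new level. For a stopping time $\tau$, define
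$$
\mathrm{WADD}(\tau)=\sup_{P,\nu,Q}\operatorname{ess\,sup}\mathbb E^Q\big[(\tau-\nu+1)^+\mid X_1,\dots,X_{\nu-1}\big].
$$
The minimax delay at false alarm rate $\alpha$ is
$$
V(\alpha)=\inf\big\{\mathrm{WADD}(\tau):\ \mathbb E^P[\tau]\ge1/\alpha\ \text{ for all }P\in\mathcal P_0\big\}.
$$
We let $\alpha\to0$. To assume little about the post-change law, we take any $d=d_\alpha$ with $d_\alpha\to\infty$ and $d_\alpha=o(|\ln\alpha|)$.

For a stationary $m$-dependent law $P$, write
$$
M_n(\lambda)=\mathbb E^P[e^{\lambda S_n}],\qquad
\Lambda_P(\lambda)=\lim_{n\to\infty}\frac{\ln M_n(\lambda)}n,\qquad
I_P(\eta)=\sup_{\lambda\ge0}\{\lambda\eta-\Lambda_P(\lambda)\}.
$$
The limit exists by Lemma III.1.

## III. Main Results

### A. Reduction to Tail Exponents

The vectors $W_k=(X_{(k-1)r+1},\dots,X_{kr})$ form a stationary $1$-dependent sequence. For $\theta\in\mathbb R^r$, let $Z_n(\theta)=\mathbb E^P\exp\big(\sum_{k\le n}\theta\cdot W_k\big)$.

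**Lemma III.1.** *There is a convex, real analytic function $\Psi$ on $\mathbb R^r$ such that*
$$
|\ln Z_n(\theta)-(n+1)\Psi(\theta)|\le\|\theta\|_1\qquad(n\ge0). \tag{1}
$$
*In particular, $\Lambda_P(\lambda)=\Psi(\lambda\mathbf 1)/r$ is analytic. Moreover, for all $n$ and $\eta$,*
$$
P\{S_n\ge(n+m)\eta\}\le e^{-(n+m)I_P(\eta)}. \tag{2}
$$

*Proof.* Deleting one vector gives $|\ln Z_{i+j+1}-\ln Z_i-\ln Z_j|\le\|\theta\|_1$. Fekete's lemma, applied to $\ln Z_{n-1}\pm\|\theta\|_1$, gives (1). The limit $\Psi$ is finite and convex, hence continuous.

For $\lambda\ge0$, deleting gaps of length $m$ gives $M_{k(n+m)}\ge M_n^k$. Hence $M_n\le e^{(n+m)\Lambda_P}$, and Markov's inequality gives (2).

To prove analyticity, take a constant $0<\gamma\le\min_{w\in[0,1]^r}e^{\theta\cdot w}$ and set
$$
H(z,\theta)=\gamma\sum_{n\ge0}z^{n+1}\,\mathbb E^P\prod_{k=1}^n\big(e^{\theta\cdot W_k}-\gamma\big).
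$$
Write each factor in $Z_n$ as $\gamma+(e^{\theta\cdot W_k}-\gamma)$ and expand. The expectation factorizes at each position where $\gamma$ is chosen. Thus, for $z>0$,
$$
\gamma\sum_{n\ge0}z^{n+1}Z_n(\theta)=\sum_{j\ge1}H(z,\theta)^j. \tag{3}
$$
For binary sequences this identity is known; see [13].

Fix $\theta_0$ and choose $\gamma=\frac12e^{-\|\theta_0\|_1}$. For complex $\theta$ near $\theta_0$, we have $|e^{\theta\cdot w}-\gamma|\le(1-\gamma^2)e^{\theta_0\cdot w}$ on $[0,1]^r$. So $H$ is holomorphic for such $\theta$ and $|z|<e^{-\Psi(\theta_0)}/(1-\gamma^2)$.

The left side of (3) has radius of convergence $e^{-\Psi(\theta)}$. Therefore $H(e^{-\Psi(\theta)},\theta)=1$ for real $\theta$ near $\theta_0$. Since $\partial_zH\ge\gamma$ there, the implicit function theorem shows that $\Psi$ is analytic. ∎

The next lemma adapts Lai's window tests [14] and his change-of-measure argument [5].

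**Lemma III.2.**

*(a) Suppose $\eta'<\eta$ and $I_P(\eta')\ge J>0$ for all $P\in\mathcal P_0$. With $n=\lceil\ln(2/\alpha)/J\rceil$, the window test*
$$
\tau=\inf\{t\ge n:\ X_{t-n+1}+\dots+X_t\ge(n+m)\eta'\}
$$
*meets the false alarm constraint, and $\mathrm{WADD}(\tau)\le(1+o(1))|\ln\alpha|/J$.*

*(b) Suppose $P\in\mathcal P_0$, $\lambda>0$ and $\eta'=\Lambda_P'(\lambda)>\eta$. Then $V(\alpha)\ge(1-o(1))|\ln\alpha|/I_P(\eta')$.*

*Proof.* (a) By (2), each window triggers a false alarm with probability at most $\alpha/2$. Hence $\mathbb E^P[\tau]\ge\sum_{j\ge0}(1-j\alpha/2)^+\ge1/\alpha$.

Starting at time $\nu$, alternate gaps of length $d$ with windows of length $n$. Under $Q$, these windows are independent of each other and of the pre-change data. Each window sum has mean at least $n\eta$ and variance at most $n(2d+1)/4=o(n^2)$. By Chebyshev's inequality, each triggers an alarm with probability $1-o(1)$, uniformly in $Q$. So the delay is at most $(n+d)/(1-o(1))$.

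(b) We first construct $Q$. Fix a large integer $\ell$, and mark each time $t\ge\nu-1$ independently with probability $1/\ell$. If $u<u'$ are consecutive marks with $m<u'-u\le\ell^2$, call $\{u+m+1,\dots,u'\}$ a block.

Given the marks, multiply $P$ by the factor $\exp(\lambda\sum_{t\in B}X_t)/M_{|B|}(\lambda)$ for each block $B$. Under $P$, this factor has mean one and is independent of all observations up to the preceding mark. The products up to successive marks therefore define a law. Let $Q$ be its average over the marks. It agrees with $P$ before time $\nu$.

In the joint law of $(X_i)_{i\le t}$ and $(X_i)_{i\ge t'}$, the blocks contained in $(t+m,t'-m)$ integrate out. The remaining factors involve only observations and marks at times at most $t+m+\ell^2$, or only those at times at least $t'-m-\ell^2$. Thus $Q$ is $(2\ell^2+3m)$-dependent.

Let $N$ be geometric with mean $\ell$. For $t\ge\nu+\ell^2$, summing over the possible blocks containing $t$ gives
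$$
\mathbb E^Q[X_t]\ge\ell^{-1}\,\mathbb E\big[(\ln M_{N-m})'(\lambda);\ m<N\le\ell^2\big].
$$
By convexity and Lemma III.1, $(\ln M_n)'(\lambda)/n\to\eta'$. The right side therefore tends to $\eta'$ as $\ell\to\infty$. So $Q$ is an admissible change for fixed large $\ell$ and all small $\alpha$.

Let $L_n$ be the logarithm of the product of the factors up to the first mark after $\nu+n$. Under $Q$, it is independent of the pre-change data and its law does not depend on $\nu$. The stretches between marks are i.i.d., so $L_n/n$ converges almost surely to
$$
K_\ell=\ell^{-1}\,\mathbb E\big[\lambda(\ln M_{N-m})'(\lambda)-\ln M_{N-m}(\lambda);\ m<N\le\ell^2\big].
$$
As $\ell\to\infty$, $K_\ell\to I_P(\eta')>0$.

Now suppose $\mathbb E^P[\tau]\ge1/\alpha$, and let $n=\lfloor(1-\varepsilon)|\ln\alpha|/K_\ell\rfloor$. Some $\nu$ with $P\{\tau\ge\nu\}>0$ satisfies $P\{\tau<\nu+n\mid\tau\ge\nu\}\le n\alpha$, since otherwise $\mathbb E^P[\tau]<n\sum_{j\ge0}(1-n\alpha)^j=1/\alpha$. For this $\nu$,
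$$
Q\{\tau<\nu+n\mid\tau\ge\nu\}\le n\alpha\cdot\alpha^{-(1-\varepsilon/2)}+Q\{L_n>(1-\varepsilon/2)|\ln\alpha|\}\to0 .
$$
Hence $\mathrm{WADD}(\tau)\ge(1-o(1))n$. Let $\varepsilon\to0$ and $\ell\to\infty$. ∎

### B. Known Pre-change Distribution

Let $\mathcal P_0$ consist of all stationary $m$-dependent laws with a given marginal $P_0$, and assume $\eta<\max\operatorname{supp}P_0$. As in [1], let $\kappa_0(\lambda)=\ln\mathbb E^{P_0}[e^{\lambda X}]$, define $\lambda^*$ by $\kappa_0'(\lambda^*)=\eta$, and put $I_0=\lambda^*\eta-\kappa_0(\lambda^*)$. The tilted CUSUM test, run on every $r$th observation, has first-order delay $r|\ln\alpha|/I_0$.

Call $P$ a *moving sum* if it is the law of $X_t=Y_t+\dots+Y_{t-m}$ with i.i.d. $Y_t$.

**Theorem III.3.** *For every $P\in\mathcal P_0$ and $\lambda>0$,*
$$
\Lambda_P(\lambda)\le\kappa_0(r\lambda)/r. \tag{4}
$$
*Moving sums attain equality for all $\lambda$. If equality holds for even one $\lambda>0$, then $P$ is a moving sum.*

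*Proof.* The inequality is Hoeffding's [8]. Each coordinate of $(W_k)$ is an i.i.d. sequence, so $\Psi(r\lambda e_j)=\kappa_0(r\lambda)$ for each basis vector $e_j$. The point $\lambda\mathbf 1$ is the barycenter of these $r$ points, and convexity gives (4). For a moving sum, the $Y_t$ are bounded and $S_n=r\sum_{t=1}^nY_t+O(1)$, which gives equality.

Conversely, suppose equality holds at $\lambda$. The convex function $\Psi$ then attains its maximum over the simplex at the barycenter, so it is constant on the simplex. By analyticity, it is constant on the hyperplane containing the simplex. Thus, whenever $\sum_ju_j=0$ and $T>0$, (1) gives
$$
\ln\mathbb E^P\exp\Big(T\sum_{k\le n}u\cdot W_k\Big)\le\ln Z_n(\lambda\mathbf 1+Tu)\le(n+1)\kappa_0(r\lambda)+r\lambda+T\|u\|_1 .
$$
Let $T\to\infty$, and repeat with $-u$. We obtain $|\sum_{k\le n}u\cdot W_k|\le\|u\|_1$ almost surely.

It follows that $\sum_{t\le nr}e^{it\omega}X_t$ is bounded in $n$ for $\omega=2\pi j/r$, $j=1,\dots,m$. So the spectral density of $X$ vanishes at these $m$ points. It is a nonnegative trigonometric polynomial of degree at most $m$, so these zeros are double. It is therefore a positive multiple of $|\varphi|^2$, where $\varphi(\omega)=\sum_{j=0}^me^{-ij\omega}$.

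The last step is akin to Janson's treatment of degenerate sums [15]. Extend $X$ to all integer times, and use the spectral isometry $X_t-\mu_0\leftrightarrow e^{it\omega}$. Define a stationary sequence by $Y_t-\mu_0/r\leftrightarrow e^{it\omega}/\varphi(\omega)$. Then $X_t=Y_t+\dots+Y_{t-m}$. By bounded convergence,
$$
\frac1{\varphi(\omega)}=\lim_{z\uparrow1}\frac{1-e^{-i\omega}}{1-ze^{-ir\omega}}\quad\text{in }L^2(|\varphi|^2d\omega).
$$
Hence $Y_t$ is a function of $(X_j)_{j\le t}$. Since $1/\varphi=e^{im\omega}/\bar\varphi$, it is also a function of $(X_j)_{j\ge t+m}$. By $m$-dependence, $(Y_j)_{j\le t}$ and $(Y_j)_{j>t}$ are independent for every $t$. So the $Y_t$ are i.i.d. ∎

**Theorem III.4.** *If $P_0$ is the law of a sum of $r$ i.i.d. variables, then*
$$
V(\alpha)=\frac{r|\ln\alpha|}{I_0}(1+o(1)).
$$
*Otherwise, $\limsup_{\alpha\to0}V(\alpha)/|\ln\alpha|<r/I_0$.*

*Proof.* The class $\mathcal P_0$ is weakly compact. By (1), $P\mapsto\Lambda_P(\lambda^*/r)$ is a uniform limit of continuous functions. It therefore attains a maximum, which we write as $\kappa_0(\lambda^*)/r-\delta$. By Theorem III.3, $\delta\ge0$, with equality exactly when $\mathcal P_0$ contains a moving sum.

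Every $P\in\mathcal P_0$ satisfies $I_P(\eta')\ge(\lambda^*\eta'-\kappa_0(\lambda^*))/r+\delta$. Lemma III.2(a), with $\eta'\uparrow\eta$, gives
$$
\limsup_{\alpha\to0}\frac{V(\alpha)}{|\ln\alpha|}\le\frac1{I_0/r+\delta}.
$$
If $\delta=0$, apply Lemma III.2(b) to the moving sum and let $\eta'\downarrow\eta$. ∎

*Remark.* Suppose only the mean $\mu_0$ and variance $\sigma_0^2$ are known, with $0<r\sigma_0^2\le\mu_0(1-\mu_0)$. Some moving sum has these moments, and its marginal has $I_0\sim2\Delta^2/\sigma_0^2$ as $\Delta\to0$. Bernstein's bound gives $I_0\ge2\Delta^2/(\sigma_0^2+2\Delta/3)$ for every marginal with these moments. So, as $\alpha\to0$ and then $\Delta\to0$, the minimax delay is asymptotic to $r\sigma_0^2|\ln\alpha|/(2\Delta^2)$. This is $r$ times the delay of the MCT in [1].

### C. Known Pre-change Mean

Now let $m=1$, and let $\mathcal P_0$ consist of all stationary $1$-dependent laws with mean $\mu_0$. Write
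$$
p=\mu_0,\qquad s=\sqrt p,\qquad c=\sqrt{1-p},\qquad a=1-c,\qquad\beta=e^\lambda-1 .
$$
Two members of $\mathcal P_0$ are:

- the *moving minimum* $X_t=Y_t\wedge Y_{t-1}$, with $Y_t$ i.i.d. Bernoulli$(s)$;
- the *moving maximum* $X_t=Y_t\vee Y_{t-1}$, with $Y_t$ i.i.d. Bernoulli$(a)$.

We label them $\wedge$ and $\vee$. Their $2\times2$ transfer matrices give
$$
\begin{aligned}
\Lambda_\wedge(\lambda)&=\ln\tfrac12\Big(1+s\beta+\sqrt{(1-s\beta)^2+4p\beta}\Big),\\
\Lambda_\vee(\lambda)&=\ln\tfrac12\Big(1+a\beta+\sqrt{(1+a\beta)^2+4ac\beta(1+\beta)}\Big).
\end{aligned}\tag{5}
$$

For a binary $P\in\mathcal P_0$, let $p_n=P\{X_1=\dots=X_n=1\}$, with $p_0=1$, and let $R(w)=\sum_{n\ge0}p_nw^n$. Apply the expansion (3) to $X$ itself with $\gamma=1$. Then $H=zR(\beta z)$, so for $\lambda,\rho>0$,
$$
R(\beta/\rho)\le\rho\ \Longrightarrow\ \Lambda_P(\lambda)\le\ln\rho, \tag{6}
$$
and equality on the left implies equality on the right.

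Since $p_{n+k+1}\le p_np_k$, the limit $y(P)=\lim p_n^{1/n}$ exists and $p_n\ge y(P)^{n+1}$. Since $p_{2n}\le p^n$, we have $y(P)\le s$.

The moving minimum has $p_n=s^{n+1}$ for $n\ge1$, and the moving maximum has $p_{n+2}=ap_{n+1}+acp_n$. Therefore
$$
R_\wedge(w)=1+\frac{pw}{1-sw},\qquad R_\vee(w)=\frac{1+acw}{1-aw-acw^2}. \tag{7}
$$
Thus $y_\wedge=s$, and $y_\vee$ is the positive root of $y^2=ay+ac$. As $y_\vee\ge a$, we have $y_\vee^2\ge a\ge p/2$.

For $y\in[y_\vee,s]$ and $0\le w<1/y$, define
$$
R_y(w)=\frac{1+pw+y^3w^2/(1-yw)}{1-(p-y^2)w^2}.
$$
This function increases from $1$ to $\infty$, because $0\le p-y^2\le y^2$. The next lemma bounds every binary sequence by a member of this family. Its starting point, writing word probabilities in terms of the $p_n$, comes from [11], [12].

**Lemma III.5.** *Let $P\in\mathcal P_0$ be binary and let $y=\max\{y(P),y_\vee\}$. Then $R\le R_y$ on $[0,1/y)$. Moreover, $R_s=R_\wedge$ and $R_{y_\vee}=R_\vee$.*

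*Proof.* By inclusion–exclusion and $1$-dependence, the word $1^n\,010\,1^k$ has probability
$$
p\,p_np_k-p_{n+2}p_k-p_np_{k+2}+p_{n+k+3}\ge0\qquad(n,k\ge0). \tag{8}
$$

Suppose first that $y=y(P)$. Multiply (8) by $z^k/R(z)$, sum over $k$, and let $z\uparrow1/y$. Since $p_k\ge y^{k+1}$, we have $R(z)\to\infty$, and so $\sum_kp_{k+j}z^k/R(z)\to y^j$ for each $j$. This gives
$$
p_{n+2}\le(p-y^2)p_n+y^{n+3}. \tag{9}
$$
Multiplying by $w^{n+2}$ and summing gives $R\le R_y$.

The moving maximum never contains $010$, and the moving minimum never contains $101$. For both, (8) is an equality when $k\ge1$, and so (9) is an equality. This proves the last assertion.

Now suppose $y(P)<y_\vee$. Write $R=1+pw+w^2U(w)$. Multiplying (8) by $w^{n+k}$ and summing gives
$$
U'\ge2RU-pR^2,
$$
with equality for the moving maximum. The right side is a polynomial in $w$ and $U$. Hence $(U-U_\vee)'\ge f\cdot(U-U_\vee)$ on $[0,1/y_\vee)$ for some continuous function $f$. If $U-U_\vee$ were positive at some point, it would stay positive to the right of that point. This is impossible, because $U_\vee\to\infty$ at $1/y_\vee$ while $U$ remains bounded. So $R\le R_\vee$. ∎

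For $\lambda>0$, let $\Lambda_y(\lambda)=\ln\rho$, where $\rho>y\beta$ is the unique solution of $R_y(\beta/\rho)=\rho$. This function is continuous in $(\lambda,y)$. By (6), it equals $\Lambda_\vee$ at $y=y_\vee$ and $\Lambda_\wedge$ at $y=s$.

**Lemma III.6.**

*(a) For each $\lambda>0$ and $\rho>0$, the set $\{y\in[y_\vee,s]:\Lambda_y(\lambda)<\ln\rho\}$ is an interval.*

*(b) The function $L(\lambda)=\min_{y\in[y_\vee,s]}\Lambda_y(\lambda)$ is convex on $(0,\infty)$.*

*Proof.* (a) Put $v=y\beta/\rho$. Rearranging $R_y(\beta/\rho)<\rho$ shows that $\Lambda_y(\lambda)<\ln\rho$ if and only if $v<1$ and
$$
\frac{p\beta(1+\beta)}{\rho^2}+\frac1\rho<g(v):=1+v^2-\frac{v^3}{\beta(1-v)}. \tag{10}
$$
Equality in (10) corresponds to $\Lambda_y(\lambda)=\ln\rho$. We have
$$
g'(v)=v\left[2-\frac{v(3-2v)}{\beta(1-v)^2}\right],
$$
and the fraction increases from $0$ to $\infty$ on $(0,1)$. So $g$ increases strictly up to a point $v^*$ and then decreases strictly. This proves (a).

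(b) Write $v^*=1-x$ and $G(\lambda)=g(v^*)$. From here on, primes denote derivatives in $\lambda$. The equation for $v^*$ gives
$$
e^\lambda=\frac{1+x}{2x^2},\qquad b:=\frac1\beta=\frac{2x^2}{(1-x)(1+2x)},\qquad x'=-\frac{x(1+x)}{2+x}.
$$
Consequently,
$$
G=\frac{2+x^2}{1+2x},\qquad G'=\frac{2x(1-x^2)}{(1+2x)^2},\qquad G'+G''=\frac{2x(1+x)(1+5x)}{(2+x)(1+2x)^3}. \tag{11}
$$
Define a smooth function $\Gamma(\lambda)$ by
$$
A+B=G,\qquad\text{where } A=p\beta(1+\beta)e^{-2\Gamma},\quad B=e^{-\Gamma}.
$$
By (10), $L\ge\Gamma$ everywhere. Fix $\lambda_0$, let $y$ attain the minimum there, and put $v=y\beta e^{-L(\lambda_0)}$.

*Case 1: $v\ne v^*$.* If $v<v^*$, then $y=s$, since otherwise a slightly larger $y$ would give a smaller value by (10). The inequality $s\beta e^{-\Lambda_\wedge(\lambda)}<v^*(\lambda)$ persists near $\lambda_0$. Since $g$ increases below $v^*$, (10) shows that $L=\Lambda_\wedge$ near $\lambda_0$. Likewise, if $v>v^*$, then $L=\Lambda_\vee$ near $\lambda_0$. Both functions are convex.

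*Case 2: $v=v^*$.* Then $L(\lambda_0)=\Gamma(\lambda_0)$, and we show that $\Gamma''(\lambda_0)>0$. Put $\zeta=1-\Gamma'$. Differentiating $A+B=G$ gives
$$
A(b+2\zeta)-(1-\zeta)B=G'. \tag{12}
$$
Differentiate again, use $b'=-b(1+b)$, and eliminate $(1-\zeta)B$ by (12). The result is
$$
(2A+B)\Gamma''=2A\zeta^2+\zeta\big[A(3b+2)+G'\big]-(G'+G''). \tag{13}
$$
Let $q=p/y^2$, so that $1\le q\le2$. At $\lambda_0$, the condition $v=1-x$ gives $A=q(1-x^2)/(1+2x)$. Then (11) and (12) give $\zeta=N/((1+2x)D)$, where
$$
N=2+6x+x^2-q(1+x)^2,\qquad D=2+x^2+q(1-x^2).
$$
Substituting in (13), we obtain
$$
(2A+B)\Gamma''=2A\zeta^2+\frac{2(1+x)\,T(q)}{(1+2x)^3(2+x)D},
$$
where
$$
T(q)=(2+x)\,N\big[q(1+x+x^2)+x(1-x)\big]-x(1+5x)D .
$$
This is a concave quadratic in $q$, and
$$
T(1)=2+10x+7x^2+8x^3>0,\qquad T(2)=x(4-x^2)(1-x)^2>0 .
$$
Hence $T(q)>0$ and $\Gamma''(\lambda_0)>0$.

In both cases, $L$ is touched from below at $\lambda_0$ by a function that is convex near $\lambda_0$. So its upper second symmetric derivative is nonnegative everywhere. A continuous function with this property is convex. ∎

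**Theorem III.7.** *For $\mu_0<\eta<1$, let $I_*(\eta)=\min\{I_\wedge(\eta),I_\vee(\eta)\}$, where $I_\wedge$ and $I_\vee$ are the Legendre transforms of the functions in (5). Every stationary $1$-dependent sequence in $[0,1]$ with mean $\mu_0$ satisfies*
$$
P\{S_n\ge(n+1)\eta\}\le e^{-(n+1)I_*(\eta)}\qquad(n\ge1), \tag{14}
$$
*and no larger exponent is valid. The minimax delay is*
$$
V(\alpha)=\frac{|\ln\alpha|}{I_*(\eta)}(1+o(1)). \tag{15}
$$

*Proof.* We first show that $I_P(\eta)\ge I_*(\eta)$ for every $P\in\mathcal P_0$. Replace each $X_t$ by a conditionally independent Bernoulli$(X_t)$ variable. This preserves stationarity, $1$-dependence and the mean. By Jensen's inequality, it can only increase $\Lambda_P$. So we may assume that $P$ is binary.

Fix $0\le J<I_*(\eta)$ and consider the relatively open set
$$
\mathcal S=\{(\lambda,y)\in(0,\infty)\times[y_\vee,s]:\ \Lambda_y(\lambda)<\lambda\eta-J\}.
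$$
By Lemma III.6(a), its sections at fixed $\lambda$ are intervals. By Lemma III.6(b), its projection on the $\lambda$-axis is an interval. Since projection is an open map, $\mathcal S$ is connected.

Its projection on the $y$-axis contains $y_\vee$ and $s$, because $J<I_\vee(\eta)$ and $J<I_\wedge(\eta)$. That projection is therefore all of $[y_\vee,s]$. Take $y$ as in Lemma III.5. By (6), some $\lambda>0$ satisfies
$$
\Lambda_P(\lambda)\le\Lambda_y(\lambda)<\lambda\eta-J .
$$
Hence $I_P(\eta)>J$. Letting $J\uparrow I_*(\eta)$ proves the claim, and (2) gives (14).

For each of the two extremal sequences, $\Lambda'$ takes every value in $(\mu_0,1)$, and the rate function is continuous there. The Gärtner–Ellis theorem [16, Thm. 2.3.6] states that a finite, differentiable limiting cumulant generating function yields a large deviation principle whose rate is its Legendre transform. For these two sequences it gives
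$$
P\{S_n\ge n\eta+O(1)\}=e^{-n(I_P(\eta)+o(1))}. \tag{16}
$$
So the exponent in (14) is best possible. Finally, (15) follows from Lemma III.2 on letting $\eta'\to\eta$ from each side. ∎

### D. Performance Analysis of the MCT

We keep the setting of Section III-C. The MCT with reference value $h$ and threshold $b>0$ is
$$
\tau_{h,b}=\inf\Big\{t:\ \max_{1\le k\le t}\sum_{i=k}^t(X_i-h)\ge b\Big\}.
$$
In [1], $h=(\mu_0+\eta)/2$, and the tilted CUSUM test corresponds to $h=\kappa_0(\lambda^*)/\lambda^*$.

For $\mu_0<1/2$, define
$$
\eta_-=1-\frac{1+s+c}{2(1+2c)},\qquad \eta_+=\frac{1+s+c}{2(1+2s)},
$$
$$
\lambda^\dagger=\ln\frac{(1+c)(1-s)}{sc},\qquad I^\dagger(\eta)=\lambda^\dagger\eta-\ln(1+c-s).
$$
Note that $\eta_+-\eta_-=(c-s)^2/((1+2s)(1+2c))>0$.

**Theorem III.8.** *If $\mu_0\ge1/2$, then $I_*=I_\wedge$. If $\mu_0<1/2$, then $I_*=I_\vee$ for $\eta\le\eta_-$ and $I_*=I_\wedge$ for $\eta\ge\eta_+$.*

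*If $\mu_0<1/2$ and $\eta_-<\eta<\eta_+$, then for every fixed $h$ and all thresholds $b_\alpha$ meeting the false alarm constraint,*
$$
\liminf_{\alpha\to0}\frac{\mathrm{WADD}(\tau_{h,b_\alpha})}{V(\alpha)}\ge\frac{I_*(\eta)}{I^\dagger(\eta)}>1 .
$$

*Proof.* Put $w^\dagger=1/s-1/c$. By (7), for $0<w<1/s$,
$$
R_\wedge(w)-R_\vee(w)=\frac{acs(1-s)\,w^2\,(w-w^\dagger)}{(1-sw)(1-aw-acw^2)}.
$$
For each sequence, $w=\beta e^{-\Lambda(\lambda)}$ solves $wR(w)=\beta$ and increases with $\lambda$. If $\mu_0\ge1/2$, then $w^\dagger\le0$, so $\Lambda_\wedge>\Lambda_\vee$ on $(0,\infty)$.

If $\mu_0<1/2$, both generating functions equal $1+c-s$ at $w^\dagger$, which corresponds to $\lambda=\lambda^\dagger$. Thus $\Lambda_\vee>\Lambda_\wedge$ on $(0,\lambda^\dagger)$, and the reverse holds beyond $\lambda^\dagger$. Differentiating (5) gives $\Lambda_\vee'(\lambda^\dagger)=\eta_-$ and $\Lambda_\wedge'(\lambda^\dagger)=\eta_+$. The statements about $I_*$ follow.

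Let $\eta_-<\eta<\eta_+$. Then $\lambda^\dagger$ is not a maximizer in either Legendre transform, so $I^\dagger(\eta)<I_*(\eta)$. Also,
$$
I_\vee(\eta_-)=I^\dagger(\eta_-)\ge0,\qquad I_\wedge(\eta_+)=I^\dagger(\eta_+).
$$

Take $\nu=1$ and the constant sequence $X_t=\eta$. The test never stops if $h\ge\eta$. So assume $h<\eta$, in which case the delay is at least $b/(\eta-h)$.

If $I^\dagger(h)\ge0$, let $P$ be the moving minimum and $\eta'=\eta_+$. Otherwise $h<\eta_-$, and we let $P$ be the moving maximum and $\eta'=\eta_-$. In both cases,
$$
\frac{I_P(\eta')}{\eta'-h}=\lambda^\dagger+\frac{I^\dagger(h)}{\eta'-h}\le\frac{I^\dagger(\eta)}{\eta-h}.
$$
The test stops once a window of length $n=\lceil b/(\eta'-h)\rceil$ has average at least $\eta'$. Windows separated by one observation are independent, so
$$
1/\alpha\le\mathbb E^P[\tau_{h,b}]\le\frac{n+1}{P\{S_n\ge n\eta'\}}.
$$
Hence $b_\alpha\to\infty$, and (16) gives $|\ln\alpha|\le(1+o(1))\,b_\alpha I^\dagger(\eta)/(\eta-h)$. The delay is therefore at least $(1-o(1))|\ln\alpha|/I^\dagger(\eta)$. Comparison with (15) completes the proof. ∎

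## IV. Numerical Results and Discussion

The simulations in [1] use the Beta$(4,16)$ marginal. Every beta law falls under the second case of Theorem III.4, for every $m\ge1$. Indeed, its moment generating function has a complex zero by Hadamard's factorization theorem. That zero is simple, because the function solves Kummer's second-order equation. For an $r$-fold convolution power, every zero would have multiplicity divisible by $r$. So subsampling is strictly suboptimal for beta marginals, although it is asymptotically minimax for the marginal of a true $r$-day average.

When only the mean is known, the exponent for independent data is the Kullback–Leibler divergence of Bernoulli$(\eta)$ from Bernoulli$(\mu_0)$. Dividing it by $I_*(\eta)$ gives the factor by which unknown $1$-dependence multiplies the minimax delay. Subsampling always pays a factor of $2$. The table evaluates the formulas above at $\mu_0=0.2$, the value used in [1].

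| $\eta$ | Least favorable sequence | Delay factor |
|---|---|---|
| $\eta\downarrow0.2$ | moving maximum | 1.94 |
| $\eta_-\approx0.580$ | moving maximum | 1.84 |
| $\eta_+\approx0.618$ | moving minimum | 1.84 |
| $\eta\uparrow1$ | moving minimum | 2 |

As $\Delta\to0$, the second derivatives of (5) at zero show that the factor tends to
$$
\frac{1+3u}{1+u},\qquad u=\sqrt{\max\{\mu_0,1-\mu_0\}}.
$$
This agrees with the extremal correlation in [11]. Its smallest value is $2\sqrt2-1\approx1.83$, at $\mu_0=1/2$. In these examples, therefore, the discarded observations can reduce the worst-case delay, but by less than nine percent. The interval on which the MCT is suboptimal widens for rare events and tends to $(2/3,1)$ as $\mu_0\to0$.

All our delay results are first-order in $|\ln\alpha|$. We have not found the exact constant for a known mean when $m\ge2$, or for a general marginal in the second case of Theorem III.4.
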